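# Matching the Best Learned Adjustment Under Interference: A Sharp $\sqrt{n\log M}$ Law for Bounded Unbiased Adjustments in Bernoulli Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network experiment, each way of predicting outcomes from held-out data gives another unbiased estimator of the treatment effect. Calibration finds the best adjustment built from fixed features, but it can fail for learned ones. We show that the best learned adjustment can nevertheless be matched, and we determine the price.

Consider a Bernoulli experiment on $n$ units with bounded outcomes, known interference neighborhoods of bounded size, and bounded inverse probability weights. Take any $M$ unbiased estimators with bounded adjustment coefficients, such as AIPW estimators with arbitrary clipped learners cross-fitted away from each unit's neighborhood. Evaluate them after the outcomes around $r$ random units have been erased. If $\sqrt{n\log M}\ll r\ll n$, one exactly unbiased estimator has variance at most that of the best of them, plus $o(1/n)$, for every table of potential outcomes. The learners need not converge or be stable.

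The threshold is sharp. For $r=O(\sqrt{n\log M})$, there are such libraries that no estimator, biased or not, can match. The general estimator comes from a minimax argument. When $M\sqrt n\ll r\ll n$, we also give an explicit one, based on a deletion process that balances all the learners and exactly preserves the design distribution.

## 1 Introduction

### 1.1 Background

In design-based inference, randomization supplies validity and outcome models serve to reduce variance. Shi, Lyu and Lu (2026) observed that under interference the most accurate predictions need not give the smallest variance. Their GAUGER procedure recalibrates predictions by graph-weighted exposure-level residualization (GER), which targets the least variance among linear adjustments in the given features.

Two questions remain. First, the theory of GAUGER treats the features as fixed, while its pipeline learns them from the experiment. A learner creates dependence between units that the interference graph does not record. Second, optimality within one feature space says nothing about other adjustments. One would like a single estimator that is as good as all of them, whatever the potential outcomes are.

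In finite samples this is impossible: uniformly minimum variance unbiased estimators do not exist in finite-population sampling (Godambe, 1955; Godambe and Joshi, 1965). We ask whether they exist to first order, and against how many competitors.

### 1.2 Contributions

We work with Bernoulli designs, bounded outcomes and known neighborhoods. Every unbiased estimator is then the Horvitz–Thompson estimator plus a sum of leave-out adjustments (Proposition 3.1). Our competitors are those whose adjustment coefficients are bounded. We give them a small handicap: the outcomes affected by $r$ randomly chosen treatments are set to zero. Our upper bounds hold in finite samples. For bounded degrees, weights and coefficients, and $r=o(n)$, the results read as follows.

1. **Existence.** If $r/\sqrt{n\log M}\to\infty$, one unbiased estimator matches the best of any $M$ competitors up to $o(1/n)$, uniformly over potential outcomes (Theorem 4.1). The competitors can be all bounded leave-out algorithms whose description length is below a given $o(n)$ bound (Corollary 4.2).

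2. **Sharpness.** If $r/\sqrt{n\log M}$ stays bounded, the conclusion fails for some library, even without interference and even if our estimator may be biased (Theorem 4.3). In particular, the handicap cannot be removed.

3. **An algorithm.** If $r/(M\sqrt n)\to\infty$, an explicit procedure matches every linear combination of the $M$ adjustments with a bounded coefficient vector (Theorem 5.2). It neither estimates a variance nor selects a learner.

No outcome model and no geometric condition on the network is used.

### 1.3 Related work

Without interference, adjustments that do no asymptotic harm go back to Lin (2013), with nonlinear versions by Guo and Basse (2023) and Cohen and Fogarty (2024). Rubin and van der Laan (2008) fit adjustments by minimizing estimated variance. Under interference, Lu, Wang and Zhang (2024), Shi, Lyu and Lu (2026) and Zhao (2026) optimize over specified families of adjustments.

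The optimality guarantees of this kind that we know require fixed features, a restricted model class, or a convergent or stable learner. We are not aware of one for arbitrary learners, even without interference. Appendix A discusses further work and credits the techniques we borrow.

## 2 A design-based setup

There are $n$ units on a known undirected network. Let $N_i$ consist of unit $i$ and its neighbors, and let $\delta=\max_i|N_i|$. Covariates are fixed, and every estimator may use them.

**Assumption 2.1.**
(a) The treatments $A_j\sim\mathrm{Bernoulli}(p_j)$ are independent, with known $p_j\in(0,1)$.
(b) The outcomes are $Y_i=y_i(\mathbf A_{N_i})$ for fixed unknown functions $y_i$ with values in $[-1,1]$.

This assumption is in force throughout. We call $y=(y_1,\dots,y_n)$ the *table* and put $\xi_j=A_j-p_j$. For known weights $w_i=w_i(\mathbf A_{N_i})$, define
$$H=\frac1n\sum_{i=1}^n w_iY_i,\qquad \tau(y)=\mathbb E_y H .$$

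The main example is an exposure mapping $D_i=D_i(\mathbf A_{N_i})$ (Aronow and Samii, 2017), with
$$w_i=\hat 1_i^{(d_1)}-\hat 1_i^{(d_2)},\qquad \hat 1_i^{(d)}=\frac{\mathbb 1(D_i=d)}{\mathbb P(D_i=d)} .$$
Then $H$ is the Horvitz–Thompson estimator. If the mapping is correct, $\tau$ is the average effect of exposure $d_1$ against $d_2$.

The design enters our bounds through
$$\omega_i=\max|w_i|,\qquad \lambda=\max_j\sum_{i:\,j\in N_i}\omega_i .$$
If both exposure probabilities are at least $\pi$ for every unit, then $\lambda\le\delta/\pi$.

For $V\subseteq[n]$, let $I(V)=\{i:N_i\subseteq V\}$. The *data visible from $V$* are
$$X_V=\big(\mathbf A_V,\ (Y_i)_{i\in I(V)}\big).$$
For a fixed table, $X_V$ is a function of $\mathbf A_V$ alone. It determines $X_{V'}$ for every $V'\subseteq V$.

An estimator is any function of $X_{[n]}$, possibly randomized. It is *unbiased* if its mean is $\tau(y)$ for every table. For a fixed table the data take finitely many values, so measurability in the outcomes plays no role.

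## 3 Learned adjustment under interference: a gap between calibration and efficiency

We first describe all unbiased estimators.

**Proposition 3.1 (Unbiased estimators).** A nonrandomized estimator $T$ is unbiased if and only if, for some functions $f_j$,
$$T=H+\frac1n\sum_{j=1}^n \xi_j\, f_j\big(X_{[n]\setminus j}\big). \tag{1}$$

Let $\mathcal U_b$ be the set of estimators that have a representation (1) with $|f_j|\le b$ for all $j$. This bound is our only restriction on the $f_j$.

**Example 3.2 (AIPW with arbitrary learners).** Let $\hat y_i^{(d)}\in[-1,1]$ be any prediction computed from $X_{[n]\setminus N_i}$. The augmented inverse probability weighting (AIPW) estimator is
$$H-\frac1n\sum_i\Big\{(\hat 1_i^{(d_1)}-1)\,\hat y_i^{(d_1)}-(\hat 1_i^{(d_2)}-1)\,\hat y_i^{(d_2)}\Big\}.$$
By Lemma B.1, $\hat 1_i^{(d)}-1=\sum_{j\in N_i}\xi_jg_{ij}^{(d)}$, where $g_{ij}^{(d)}$ is a function of $\mathbf A_{N_i\setminus j}$ bounded by $1/\pi$. So the estimator lies in $\mathcal U_b$ with $b=2\delta/\pi$.

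This covers fixed predictions, leave-neighborhood-out fitting, and the buffered cross-fitting of Shi, Lyu and Lu, with any graph neural network or other learner whose output is clipped.

For learned predictions, GER can lose an arbitrarily large factor.

**Example 3.3 (Calibration can do harm).** Suppose there is no interference and $p_j=1/2$. Let both potential outcomes of unit $i$ equal a covariate $z_i\in\{\pm1\}$, with $\sum_i z_i=0$. Divide the units into groups of fixed size $m\ge2$, and predict
$$\hat y_i=z_i+\prod_{j\ne i\text{ in the group of }i}(2A_j-1).$$
This is an $m$-fold cross-fitted predictor. With features $(1,\hat y_i)$, GER reduces to least squares of $z_i$ on $(1,\hat y_i)$, whose coefficients tend to $(0,1/2)$. The calibrated estimator is therefore
$$\frac1n\sum_i(2A_i-1)z_i-\frac mn\sum_{\text{groups }g}\ \prod_{j\in g}(2A_j-1)+o_p(n^{-1/2}).$$
Its asymptotic variance is $(1+m)/n$, against $4/n$ with no adjustment.

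Here one could repair GER by enlarging its dependency graph. For a learner trained on the whole network, the enlarged graph is complete, and a different method is needed.

## 4 Matching the best adjustment

### 4.1 The benchmark

For $V\subseteq[n]$, let $y^V$ be the table obtained by setting $y_i\equiv0$ for $i\notin I(V)$. Let $[n]=V_0\supset V_1\supset\cdots$ be obtained by deleting one uniformly random unit at a time. Define
$$\sigma_r^2(T;y)=\max_{0\le \ell\le r}\ \mathbb E\big[\mathrm{Var}_{y^{V_\ell}}(T)\big],$$
where the expectation is over $V_\ell$. Thus $\sigma_0^2$ is the usual design variance, and $\sigma_r^2$ also allows at most $\delta r$ outcomes to be erased at random.

A sequence $T_n$ is *$r_n$-regular* at tables $y_n$ if
$$n\sigma_{r_n}^2(T_n;y_n)-n\mathrm{Var}_{y_n}(T_n)\to0.$$
Regularity concerns only the variance, and it does not require the fitted predictions to converge. By Lemma B.2, an adjustment in $\mathcal U_b$ that does not use outcomes is regular at all tables when $\lambda(\lambda+b)\delta r/n\to0$. This includes AIPW with fixed bounded predictions.

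Now fix a library $T_1,\dots,T_M\in\mathcal U_b$, with coefficients $f_{kj}$. For $j\in V$, define $f_{kj}^V$ in two steps: evaluate $f_{kj}$ with the outcomes outside $I(V)$ replaced by zero, and average over $\mathbf A_{V^c}$. The result is a function of $X_{V\setminus j}$ bounded by $b$. Put
$$U_k^V=\frac1n\sum_{j\in V}\xi_jf_{kj}^V,\qquad \bar T_k=H+\frac1r\sum_{\ell=0}^{r-1}\mathbb E_{V_\ell}\,U_k^{V_\ell}.$$
So $\bar T_k$ is $T_k$ with its adjustment averaged over random erasures.

### 4.2 Theoretical results

**Theorem 4.1 (A best unbiased adjustment).** Let $T_1,\dots,T_M\in\mathcal U_b$, and let $1\le r\le n$ be an integer. There is an estimator $\hat\tau\in\mathcal U_b$ such that, for every table $y$ and every $k$,
$$n\mathrm{Var}_y(\hat\tau)+n\,\mathbb E_y(\hat\tau-\bar T_k)^2\ \le\ n\sigma_r^2(T_k;y)+\rho,$$
where
$$\rho=6\lambda b\,\frac{\sqrt{n\log M}}{r}+\lambda(\lambda+2b)\,\frac{\delta r}{n}.$$

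Dropping the second term on the left gives an oracle inequality with leading constant one. That term is the analogue of the Lehmann–Scheffé decomposition: a competitor pays in variance for its squared distance from $\hat\tau$.

The proof treats the index of the competitor as side information about the table, worth at most $\log M$ nats. As $r$ units are revealed in turn, a typical one barely changes the posterior of that index. In (1), each coefficient $f_j$ is tested only against the single treatment $A_j$. Hence the first-order conditions of the best adjustment remain nearly valid when the index is disclosed.

Because only $\log M$ appears, the library can contain all short algorithms. Fix a programming language. A *program* receives the network, design, covariates, an index $j$ and $X_{[n]\setminus j}$. We clip its output to $[-b,b]$, and use zero if it gives none. Through (1), each program defines a member of $\mathcal U_b$.

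**Corollary 4.2 (An asymptotically minimum variance estimator).** Consider a sequence of experiments and sequences $b_n$, $L_n\ge1$ and $r_n\le n$ such that
$$\lambda b\sqrt{nL}/r\to0,\qquad \lambda(\lambda+b)\delta r/n\to0 .$$
There is one sequence of unbiased estimators $\hat\tau_n$ with
$$\limsup_{n\to\infty}\ n\{\mathrm{Var}_{y_n}(\hat\tau_n)-\mathrm{Var}_{y_n}(T_n)\}\le0$$
for all tables $y_n$ and all programs $T_n$ of at most $L_n$ bits that are $r_n$-regular at $y_n$.

This is Theorem 4.1 with $M<2^{L+1}$. Suppose $\lambda,b,\delta$ are polylogarithmic in $n$, as in the regime of Shi, Lyu and Lu, and let $0<\eta<1/2$. One may then take $L=n^{1-\eta}$ and $r=\lceil n^{1-\eta/4}\rceil$. To compete with every fixed program, $L=\log n$ and $r=\lceil n^{1/2+\eta}\rceil$ suffice.

The next theorem shows that a handicap of this size is necessary.

**Theorem 4.3 (Sharpness).** Suppose $N_i=\{i\}$, $p_j=1/2$, and $\tau$ is the average treatment effect. There is an absolute constant $c_0>0$, and for every $C\ge1$ a constant $b$, with the following property.

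Let $M=M_n\ge2$ and $r=r_n=o(n)$ satisfy $r\le C\sqrt{n\log M}$. For all large $n$, there is a library of at most $M$ members of $\mathcal U_b$ such that every estimator $\hat\tau$, biased or not, satisfies
$$n\,\mathbb E_y\{\hat\tau-\tau(y)\}^2\ \ge\ n\min_k\sigma_r^2(T_k;y)+c_0$$
for some table $y$.

Together the theorems give an exact criterion for $M\ge 2$ and $r=o(n)$. Every library of size $M$ can be matched to first order, for all fixed bounds on $\lambda,b,\delta$, **if and only if**
$$r/\sqrt{n\log M}\to\infty.$$
Taking $r=0$ and $M=2$ in Theorem 4.3 shows that, without a handicap, even the better of two bounded unbiased estimators cannot always be matched.

## 5 Calibration by thinning

For a finite outcome alphabet, the estimator of Theorem 4.1 solves a convex program of exponential size. We now give an explicit estimator for moderate $M$.

### 5.1 The thinning algorithm

The algorithm deletes a few units from the observed data so that every adjustment in the library averages out to nearly zero. Assume $b>0$. For $j\in V$, put
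$$s_j^V=\frac{\xi_j}{Mb}\big(f_{1j}^V,\dots,f_{Mj}^V\big)^\top,\qquad\text{so that }\|s_j^V\|_1\le1 .$$

**Algorithm 1.** Let $\epsilon=r/(2n)$.

1. Start from $S_0=[n]$. Draw $G(0)\in\mathbb R^M$ from the density $\gamma(g)=2^{-M}e^{-\|g\|_1}$, independently of $\mathbf A$.
2. For $0\le t\le\epsilon$, move $G$ with velocity $\dot G(t)=\sum_{j\in S_t}s_j^{S_t}$. Delete each $j\in S_t$ at rate $1+\mathrm{sgn}(G(t))^\top s_j^{S_t}\in[0,2]$.
3. Output
$$\hat\tau^{\rm thin}=\frac1\epsilon\int_0^\epsilon\tilde H_t\,dt,\qquad \tilde H_t=\frac1n\sum_{i\in I(S_t)}e^{t|N_i|}\,w_iY_i .$$

The coordinate $G_k$ accumulates the $k$th adjustment. While it is positive, units that contribute positively to that adjustment are deleted faster.

Deletions depend on treatments and outcomes through arbitrary learners. Even so, the surviving data look exactly as if units had been deleted completely at random.

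**Lemma 5.1 (Exact invariance).** For every table and every $t$, the set $S_t$ contains each unit independently with probability $e^{-t}$. Given $S_t$, the vector $\mathbf A_{S_t}$ has its design distribution, and $G(t)$ has density $\gamma$ and is independent of $\mathbf A_{S_t}$.

### 5.2 The variance guarantee

For $\beta\in\mathbb R^M$, write $T_\beta=H+\sum_k\beta_k(T_k-H)$.

**Theorem 5.2 (Thinning matches the linear span).** Let $T_1,\dots,T_M\in\mathcal U_b$ and $1\le r\le n/\delta$. Then $\hat\tau^{\rm thin}$ is unbiased. For every table $y$ and every $\beta\in\mathbb R^M$,
$$\mathrm{sd}_y(\hat\tau^{\rm thin})\le\sigma_r(T_\beta;y)+\frac{6Mb\|\beta\|_2}{r}+\frac{\lambda\sqrt{\delta r}}{n}+(\lambda+b\|\beta\|_1)e^{-r/12}.$$
Moreover, $\mathbb P_y(|\hat\tau^{\rm thin}-\tau|\ge u)\le2\exp\{-nu^2/(2e\lambda^2)\}$ for all $u>0$.

For bounded $\lambda,b,\delta,\|\beta\|_2$ and $M\sqrt n\ll r\ll n$, the last three terms are $o(n^{-1/2})$. For fixed $M$, the algorithm therefore reaches the threshold of Theorem 4.3.

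The choice $\beta=0$ shows that it does no first-order harm. With fixed features, $T_\beta$ is the linearly adjusted estimator that GAUGER optimizes. The theorem extends that comparison to learned features.

**Remark 5.3 (Computation).** The algorithm makes at most $r/2$ deletions in expectation and recomputes the coefficients after each. Between deletions, the rates change at most $M$ times.

The average over $\mathbf A_{V^c}$ in $f_{kj}^V$ can be replaced by an average over $R$ assignments drawn in advance. Lemma 5.1 holds conditionally on these draws. So unbiasedness stays exact, and the bound on the standard deviation grows by at most $b\|\beta\|_1/\sqrt R$. Polynomially many calls to the learners suffice.

## 6 Discussion

In Bernoulli network experiments, a first-order best estimator exists within any subexponential library of bounded unbiased adjustments, once the competitors give up slightly more than $\sqrt{n\log M}$ units. Several questions are not settled here.

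- **Inference.** We prove no central limit theorem. The tail bound in Theorem 5.2 gives valid intervals for all learners, but their width does not reflect the variance reduction.
- **Computation.** The explicit algorithm pays $M$ where Theorem 4.1 pays $\sqrt{\log M}$.
- **Competitors.** Biased competitors are outside our results. We also do not know whether the bound on the coefficients can be replaced by a bound on the variance alone.
- **Designs.** The upper bounds use independence of the treatments.

## Appendix A. Detailed related work

**Unbiased adjustment.** Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018) obtain exact unbiasedness by predicting from held-out units. Yu, Zhao and Liu (2026) develop neighborhood-excluded cross-fitting under interference. Constructions of this kind supply our competitors.

**Optimality and aggregation.** Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) study worst-case risk in network experiments, whereas our comparison holds table by table. Parikh et al. (2026) choose estimators using a collection of related trials, and we have only one. Classical aggregation (Tsybakov, 2003) controls prediction loss, which Example 3.3 shows is not enough here.

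**Techniques.** We borrow the following ideas.

- Passing to a prior by the minimax theorem, and then charging regret to information gain, follows Russo and Van Roy (2016) and Lattimore and Szepesvári (2019).
- Telescoping entropy along randomly revealed coordinates is the idea of the pinning lemma (Montanari, 2008).
- Algorithm 1 resembles piecewise deterministic samplers (Bierkens, Fearnhead and Roberts, 2019), balancing walks with an invariant law (Liu, Sah and Sawhney, 2022), and thinning for discrepancy (Dwivedi et al., 2019).
- The lower bound uses the secret sharing scheme of Shamir (1979).

## Appendix B. Proof

### B.1 Statement and proof of two lemmas

For a function $F$ of $\mathbf A$, let $\mathrm{osc}_jF$ be its largest change when $A_j$ alone is flipped.

**Lemma B.1.** We have $F-\mathbb EF=\sum_j\xi_jF_j(A_1,\dots,A_{j-1})$ with $|F_j|\le\mathrm{osc}_jF$. Consequently,
$$|\mathrm{Cov}(F,F')|\le\tfrac14\sum_j\mathrm{osc}_jF\cdot\mathrm{osc}_jF' .$$

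*Proof.* Take $F_j=\mathbb E[F\mid \mathbf A_{<j},A_j=1]-\mathbb E[F\mid\mathbf A_{<j},A_j=0]$. The terms $\xi_jF_j$ are the Doob martingale differences of $F$, and $\mathbb E\xi_j^2\le1/4$. ∎

In particular, $\mathrm{osc}_jH\le2\lambda/n$ gives $\mathrm{Var}_y(H)\le\lambda^2/n$.

For $V\subseteq[n]$, define
$$H_V=\frac1n\sum_{i\in I(V)}w_iY_i,\qquad c_j^V=\sum_{i\notin I(V):\,j\in N_i}\omega_i .$$
Every $i\notin I(V)$ has an element of $V^c$ in $N_i$. Therefore
$$\sum_jc_j^V\le\delta\sum_{i\notin I(V)}\omega_i\le\lambda\delta|V^c| . \tag{2}$$

**Lemma B.2.** Fix a table $y$ and a set $V$.

(a) For every $\beta\in\mathbb R^M$,
$$\mathrm{Var}_y\Big(H_V+\sum_k\beta_kU_k^V\Big)\le\mathrm{Var}_{y^V}(T_\beta).$$

(b) If $H+U\in\mathcal U_b$, then
$$|\mathrm{Var}_y(H+U)-\mathrm{Var}_y(H_V+U)|\le2\lambda(\lambda+b)\delta|V^c|/n^2 .$$

*Proof.* (a) Under the table $y^V$, take the expectation of $T_\beta$ given $\mathbf A_V$. Each term of (1) with $j\notin V$ vanishes, because its coefficient does not depend on $A_j$. The remaining terms give $H_V+\sum_k\beta_kU_k^V$. Conditioning does not increase variance.

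(b) Let $D=H-H_V$. The difference of the variances is
$$\mathrm{Cov}(D,H+H_V)+2\mathbb E[DU].$$
We have $\mathrm{osc}_jD\le2c_j^V/n$ and $\mathrm{osc}_j(H+H_V)\le4\lambda/n$. By Lemma B.1, the covariance is at most $2\lambda\sum_jc_j^V/n^2$ in absolute value.

In $\mathbb E[D\xi_jf_j]$, only the terms of $D$ with $j\in N_i$ contribute, so this expectation is at most $bc_j^V/n$ in absolute value. Hence $|\mathbb E[DU]|\le b\sum_jc_j^V/n^2$. Now use (2). ∎

### B.2 Proof of Proposition 3.1

For a fixed table, $X_{[n]\setminus j}$ is independent of $A_j$. So (1) is unbiased.

Conversely, suppose $T$ is unbiased. Write $T-H=U(\mathbf A,\mathbf Y)$, where $U$ is defined on $\{0,1\}^n\times[-1,1]^n$. For $J\subseteq[n]$, let $\mathbf u^{J}$ be $\mathbf u$ with the coordinates outside $J$ set to zero, and put
$$U_J(\mathbf a,\mathbf u)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,U(\mathbf a,\mathbf u^{J'}).$$
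Then $U=\sum_JU_J$. The function $U_J$ depends on $\mathbf u$ only through $\mathbf u_J$, and it vanishes if $u_i=0$ for some $i\in J$. Setting some $y_i$ to zero produces another table, so $U_J(\mathbf A,\mathbf Y)$ has mean zero for every table.

Let $N(J)=\bigcup_{i\in J}N_i$. Fix $\mathbf a^0$ and $\mathbf u$, and take the table $y_i=u_i\mathbb 1(\mathbf A_{N_i}=\mathbf a^0_{N_i})$. The zero mean gives
$$\mathbb E\big[U_J(\mathbf A,\mathbf u)\mid\mathbf A_{N(J)}=\mathbf a^0_{N(J)}\big]=0 .$$
Apply Lemma B.1 in the coordinates outside $N(J)$. It gives
$$U_J=\sum_{j\notin N(J)}\xi_jf_{jJ}(\mathbf a_{-j},\mathbf u_J).$$
If $j\notin N(J)$, then $J\subseteq I([n]\setminus j)$, so $f_{jJ}$ is a function of $X_{[n]\setminus j}$. Summing over $J$ proves (1). ∎

### B.3 Proof of Theorem 4.1

Let $Q$ be a finitely supported law for a pair $(y,K)$, where $y$ is a table and $K\in[M]$. Draw the pair independently of $\mathbf A$. In Steps 1–3, expectations, inner products and norms refer to this joint law, and $\tau=\tau(y)$. All variables take finitely many values.

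**Step 1: nested projections.** For $V\subseteq[n]$, let
$$\mathcal K_V=\Big\{\frac1n\sum_{j\in V}\xi_jf_j(X_{V\setminus j}):\ |f_j|\le b\Big\}.$$
These sets are convex and compact, and they increase with $V$. Their members use the data but not $K$.

Let $W_V$ minimize $\|H-\tau+W\|$ over $W\in\mathcal K_V$. Put $e_V=H-\tau+W_V$ and $v_V=\|e_V\|^2$. By convexity,
$$\langle e_V,W-W_V\rangle\ge0\qquad\text{for all }W\in\mathcal K_V. \tag{3}$$
Taking $W=W_{V\setminus j}$ gives
$$\|W_V-W_{V\setminus j}\|^2\le v_{V\setminus j}-v_V . \tag{4}$$
Also $0\le v_V\le v_\emptyset\le\lambda^2/n$.

Let $h_V\in[0,\log M]$ be the conditional entropy of $K$ given $X_V$. It is nonincreasing in $V$.

**Step 2: disclosing $K$.** For $j\in V$, put
$$g_j=f_{Kj}^V-\mathbb E[f_{Kj}^V\mid X_{V\setminus j}].$$
The conditional expectations here are the coefficients of a member of $\mathcal K_V$. Applying (3) to that member gives
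$$\langle e_V,U_K^V-W_V\rangle\ \ge\ \frac1n\sum_{j\in V}\mathbb E[e_V\,\xi_jg_j]. \tag{5}$$

The variable $g_j$ does not depend on $A_j$. Hence any part of $e_V$ that does not depend on $A_j$ contributes zero to the $j$th expectation. This applies to $\tau$, to $W_{V\setminus j}$, and to every $w_iY_i$ with $j\notin N_i$. We may therefore replace $e_V$ by $P_j+D_j$, where
$$P_j=W_V-W_{V\setminus j}+\frac1n\sum_{i\in I(V):\,j\in N_i}w_iY_i,\qquad D_j=\frac1n\sum_{i\notin I(V):\,j\in N_i}w_iY_i .$$

For the second part, $|D_j|\le c_j^V/n$ and $\|g_j\|\le b$. So
$$|\mathbb E[D_j\xi_jg_j]|\le bc_j^V/n .$$

For the first part, $P_j\xi_j$ is a function of $X_V$. We may thus replace $g_j$ by
$$\mathbb E[g_j\mid X_V]=\sum_kf_{kj}^V\,\big\{\mathbb P(K=k\mid X_V)-\mathbb P(K=k\mid X_{V\setminus j})\big\}.$$
The expected Kullback–Leibler divergence of the first posterior from the second is $h_{V\setminus j}-h_V$. Pinsker's inequality gives
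$$\|\mathbb E[g_j\mid X_V]\|^2\le2b^2(h_{V\setminus j}-h_V).$$
By (4), $\|P_j\|\le\sqrt{v_{V\setminus j}-v_V}+\lambda/n$. Hence $|\mathbb E[P_j\xi_jg_j]|\le b\,\Gamma(V,j)$, where
$$\Gamma(V,j)=\Big(\sqrt{v_{V\setminus j}-v_V}+\frac\lambda n\Big)\sqrt{2(h_{V\setminus j}-h_V)} .$$

Now expand
$$\|H-\tau+U_K^V\|^2=v_V+\|U_K^V-W_V\|^2+2\langle e_V,U_K^V-W_V\rangle .$$
Bound the inner product below using (5), the two estimates above, and (2). Bound the left side above using Lemma B.2. The result is
$$v_V+\|U_K^V-W_V\|^2\le\mathbb E_Q\mathrm{Var}_{y^V}(T_K)+\frac{2b}n\sum_{j\in V}\Gamma(V,j)+\frac{2\lambda(\lambda+2b)\delta|V^c|}{n^2}. \tag{6}$$

**Step 3: averaging along the deletions.** Write $V_{\ell+1}=V_\ell\setminus J_\ell$, where $J_\ell$ is uniform on $V_\ell$. Then
$$\frac1n\sum_{j\in V_\ell}\Gamma(V_\ell,j)\le\mathbb E[\Gamma(V_\ell,J_\ell)\mid V_\ell].$$
Along each chain, the increments of $v$ and $h$ are nonnegative and telescope. By Cauchy–Schwarz and $r\le n$,
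$$\sum_{\ell=0}^{r-1}\Gamma(V_\ell,J_\ell)\le\Big(\frac\lambda{\sqrt n}+\frac{\lambda\sqrt r}n\Big)\sqrt{2\log M}\le\frac{2\lambda\sqrt{2\log M}}{\sqrt n}.$$

Average (6) over the chain and over $\ell=0,\dots,r-1$. The average of $|V_\ell^c|$ is at most $r/2$. Since $4\sqrt2<6$, the averaged right side is at most $\mathbb E_Q\sigma_r^2(T_K;y)+\rho/n$.

Let $T_Q=H+r^{-1}\sum_{\ell<r}\mathbb E_{V_\ell}W_{V_\ell}$, which lies in $\mathcal U_b$. Jensen's inequality on the left side gives
$$\mathbb E_Q\,\Phi(T_Q;y,K)\le\rho/n, \tag{7}$$
where
$$\Phi(T;y,k)=\mathrm{Var}_y(T)+\mathbb E_y(T-\bar T_k)^2-\sigma_r^2(T_k;y).$$

**Step 4: removing the prior.** Parametrize $\mathcal U_b$ by the values of the functions $f_j$. The parameter space is a product of copies of $[-b,b]$, which is compact. For each $(y,k)$, the function $\Phi(\cdot\,;y,k)$ is convex and continuous, and it depends on finitely many coordinates.

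The minimax theorem (Sion, 1958) states that min and max can be exchanged for a continuous convex–concave function on a product of compact convex sets. For a finite set $\mathcal S$ of pairs $(y,k)$, it combines with (7) to give
$$\min_{T\in\mathcal U_b}\max_{(y,k)\in\mathcal S}\Phi(T;y,k)=\max_{Q\text{ on }\mathcal S}\ \min_{T\in\mathcal U_b}\mathbb E_Q\Phi(T;y,K)\le\rho/n .$$
So the closed sets $\{\Phi(\cdot\,;y,k)\le\rho/n\}$ have the finite intersection property. By compactness they have a common point, which is the required $\hat\tau$. ∎

### B.4 Proof of Theorem 4.3

Replacing $M$ by $\min\{M,\lceil2e^{r^2/n}\rceil\}$ preserves the hypotheses. We may therefore assume $\log M=o(n)$.

Let $m=\lfloor\log_2M\rfloor$ and $s=\lfloor n/(2m)\rfloor$. Then $s\to\infty$, and for large $n$,
$$n/4\le ms\le n/2,\qquad rs/n\le C\sqrt s . \tag{8}$$
Form $m$ blocks, each with $s$ *data units* and $s$ *key units*. Any remaining units have zero outcomes.

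**Step 1: the tables.** All control outcomes are zero. Let $c\in[\sqrt s,\sqrt s+2]$ be an integer with the parity of $s$. In each block, the treated outcomes of the data units form a vector $z\in\{\pm1\}^s$ with $\sum_iz_i=\theta c$ and $\theta\in\{\pm1\}$.

Fix a prime $q>2^s$ and an injective encoding of $\{\pm1\}^s$ into $\mathbb F_q=\{0,\dots,q-1\}$. Let $t=\lceil s/2\rceil$. Let $P$ be a polynomial over $\mathbb F_q$ of degree less than $t$ such that $P(0)$ encodes $z$. The treated outcome of the $l$th key unit is
$$\{P(l)+1\}/(qs)\in(0,1/s].$$
Any $t$ of these values determine $z$. If $P$ is uniform given $P(0)$, any set of fewer than $t$ of them is independent of $z$.

Let $\hat z$ be the vector decoded from the observed key outcomes when at least $t$ of them are nonzero. Set $\hat z=0$ if there are fewer, or if they are not of the above form.

**Step 2: the library.** Within a block, let $\kappa$ be the number of treated key units. Put
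$$\psi_0=\min\Big\{1,\Big(\frac{\kappa-s/2}{\sqrt s}-C-2\Big)_+\Big\},\qquad \psi=\frac{\psi_0}{\mathbb E\psi_0}.$$
By the central limit theorem, $\mathbb E\psi_0\ge1/B$ for large $s$, where $B=B(C)\ge1$. So $0\le\psi\le B$, $\mathbb E\psi=1$, and $\mathrm{osc}_j\psi\le B/\sqrt s$.

Let $\mathrm{clip}$ denote truncation to $[-L\sqrt s,L\sqrt s]$, with $L\ge2$ chosen below. Put $F=2\sum_{i\text{ data}}A_iY_i$. For $\theta'\in\{\pm1\}$, define
$$U_{\theta'}=(\psi-1)\,\mathrm{clip}(F-\theta'c)-2\psi\sum_{i\text{ data}}\xi_i\hat z_i .$$
Expand $\psi-1$ over the key units by Lemma B.1. Then $U_{\theta'}=\sum_j\xi_jf_j$, where no $f_j$ uses $A_j$ or $Y_j$, and $|f_j|\le BL$.

For each of the $2^m\le M$ choices of one sign per block, take $H$ plus $1/n$ times the sum of the blocks' $U_{\theta'}$. These estimators form a library in $\mathcal U_b$ with $b=BL$.

**Step 3: the member with the correct signs has small variance.** Fix a table from Step 1 and $\ell\le r$. Work under the table $y^{V_\ell}$, with expectations over both $V_\ell$ and $\mathbf A$.

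In one block, put
$$Z=2\sum_{i\text{ data}}\xi_iz_i,\qquad Z'=2\sum_{i\text{ data},\ i\notin V_\ell}A_iz_i .$$
Then $F-\theta c=Z-Z'$. Write $\mathrm{ex}(u)=u-\mathrm{clip}(u)$, which is 1-Lipschitz. Direct substitution gives
$$F+U_\theta-\theta c=(1-\psi)\,\mathrm{ex}(Z-Z')-\psi Z'+\psi Z\,\mathbb 1(\hat z=0). \tag{9}$$
We bound the ingredients in turn.

- The variable $Z$ is a sum of $s$ independent signs. So $\mathbb E\,\mathrm{ex}(Z)^2\le\mathbb EZ^4/(L^2s)\le3s/L^2$.
- A unit is erased with probability $\ell/n$, and a pair with probability at most $\ell/n$. Hence $\mathbb EZ'^2\le(2s+c^2)\ell/n=o(s)$.
- If $\psi>0$ and $\hat z=0$, then more than $(C+1)\sqrt s$ key units of the block were erased. The number erased is hypergeometric. By (8), its mean and variance are at most $C\sqrt s$. Chebyshev's inequality shows that it exceeds $(C+1)\sqrt s$ with probability $o(1)$. Since it is independent of $Z$, the last term of (9) has second moment $o(s)$.

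The key units contribute at most 2 to $nH$ in each block. So each block contributes variance at most $\{3B^2/L^2+o(1)\}s$ to $nT_k$, on average over $V_\ell$. Given $V_\ell$, the blocks are independent. By (8), for large $n$ and every table from Step 1,
$$n\min_k\sigma_r^2(T_k;y)\le2B^2/L^2 . \tag{10}$$

**Step 4: every estimator has large risk.** Put a prior on these tables with independent blocks. In each block, $z$ is uniform subject to $|\sum_iz_i|=c$, and $P$ is uniform given $P(0)$.

In one block, let $u$ be the number of untreated data units, and let $\Sigma=\sum_{i\text{ data}}A_iz_i$. Consider the observable event
$$\kappa<t,\qquad u\ge s/4,\qquad |\Sigma|\le2\sqrt s .$$
We have $\mathbb P(\kappa<t)\to1/2$, $\mathbb P(u<s/4)\to0$, and $\mathbb E\Sigma^2=(c^2+s)/4$. The key treatments are independent of $(u,\Sigma)$. So the event has probability at least $1/3$ for large $s$.

On this event, the key outcomes carry no information about $z$. The posterior odds of $\theta=1$ are therefore
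$$\frac{\mathbb P(R_u=c-\Sigma)}{\mathbb P(R_u=-c-\Sigma)},$$
where $R_u$ is a sum of $u$ independent signs and $u,\Sigma$ are held fixed. Both arguments have the parity of $u$ and absolute value at most $7\sqrt u$. By the de Moivre–Laplace local limit theorem, the odds lie between two positive absolute constants.

The block contributes $\theta c$ plus a number in $[0,1]$ to $n\tau$. Its posterior variance on the event is thus at least an absolute constant times $s$.

Blocks remain independent given the data, so their posterior variances add. By (8), the Bayes risk of every estimator satisfies
$$n\,\mathbb E(\hat\tau-\tau)^2\ge2c_0$$
for an absolute $c_0>0$. Some table in the support of the prior has at least this risk. Choose $L$ so that $2B^2/L^2\le c_0$, and apply (10). ∎

### B.5 Proof of Lemma 5.1

Fix the table. Consider the history in which exactly $j_1,\dots,j_m$ are deleted by time $t$, at times $t_1<\dots<t_m$. Let $S^{(l)}=[n]\setminus\{j_1,\dots,j_l\}$.

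The total deletion rate at time $u$ is $|S_u|+\mathrm{sgn}(G(u))^\top\dot G(u)$. Since $G$ is piecewise linear,
$$\int_0^t\mathrm{sgn}(G(u))^\top\dot G(u)\,du=\|G(t)\|_1-\|G(0)\|_1 .$$
Multiplying $\gamma(G(0))$ by the exponential of minus this integral gives $\gamma(G(t))$. So the joint density of $\mathbf A=\mathbf a$, $G(0)$ and the history is
$$\mathbb P(\mathbf A=\mathbf a)\ \gamma(G(t))\ \exp\Big(-\int_0^t|S_u|\,du\Big)\prod_{l=1}^m\Big\{1+\mathrm{sgn}(G(t_l))^\top s_{j_l}^{S^{(l-1)}}\Big\}. \tag{11}$$

For fixed $\mathbf a$ and history, the map $G(0)\mapsto g=G(t)$ is a translation. So (11) is also the density with $g$ as the variable. In this parametrization,
$$G(t_l)=g-\int_{t_l}^t\sum_{j\in S_u}s_j^{S_u}\,du,$$
which depends on $\mathbf a$ only through $\mathbf a_{S^{(l)}}$.

The coefficients $f_{kj_l}^{S^{(l-1)}}$ are functions of $X_{S^{(l)}}$. Hence the $l$th factor in (11) has the form $1+\xi_{j_l}\phi_l$, where $\phi_l$ depends on $\mathbf a$ only through $\mathbf a_{S^{(l)}}$.

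Sum (11) over $a_{j_1}$. Only the first factor of the product depends on $a_{j_1}$, and it averages to one. Then sum over $a_{j_2}$, and so on. What remains is
$$\mathbb P(\mathbf A_{S_t}=\mathbf a_{S_t})\ \gamma(g)\ \exp\Big(-\int_0^t|S_u|\,du\Big).$$
The last factor is the density of the history under independent unit-rate exponential clocks. This proves the lemma. ∎

### B.6 Proof of Theorem 5.2

The variable $\tilde H_t$ is a function of $(S_t,\mathbf A_{S_t})$. By Lemma 5.1, $\mathbb E\tilde H_t=\tau$. So $\hat\tau^{\rm thin}$ is unbiased.

Write $U_\beta^V=\sum_k\beta_kU_k^V$. By construction, $\dot G_k(t)=nU_k^{S_t}/(Mb)$. Therefore
$$\hat\tau^{\rm thin}-\tau=\frac1\epsilon\int_0^\epsilon\big(\tilde H_t+U_\beta^{S_t}-\tau\big)\,dt-\frac{2Mb}{r}\,\beta^\top\{G(\epsilon)-G(0)\}. \tag{12}$$
Both $G(0)$ and $G(\epsilon)$ have density $\gamma$, whose coordinates are independent with mean zero and variance 2. The last term of (12) thus has $L^2$ norm at most $4\sqrt2\,Mb\|\beta\|_2/r$.

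By Minkowski's inequality, it remains to bound the integrand at each fixed $t\le\epsilon$. By Lemma 5.1, we may do so with $V=S_t$ independent of $\mathbf A$. Decompose
$$\tilde H_t+U_\beta^V-\tau=\big\{H_V+U_\beta^V-\tau(y^V)\big\}+\frac1n\sum_i\zeta_i ,$$
where
$$\zeta_i=(e^{t|N_i|}-1)\,\mathbb 1\{i\in I(V)\}\,w_iY_i-\mathbb 1\{i\notin I(V)\}\,\mathbb E[w_iY_i].$$

*The first term.* Given $V$, it has mean zero. Its conditional variance is at most $\mathrm{Var}_{y^V}(T_\beta)$ by Lemma B.2(a), and also at most $(\lambda+b\|\beta\|_1)^2$.

The size $|V^c|$ is binomial with mean at most $r/2$, so $\mathbb P(|V^c|>r)\le e^{-r/6}$ by the Chernoff bound. Given its size, $V^c$ is uniform. The first term therefore has norm at most
$$\sigma_r(T_\beta;y)+(\lambda+b\|\beta\|_1)e^{-r/12}.$$

*The second term.* Each $\zeta_i$ has mean zero. With $x=t|N_i|\le\epsilon\delta\le1/2$,
$$\mathbb E\zeta_i^2\le\omega_i^2\big\{(e^x-1)^2e^{-x}+1-e^{-x}\big\}=\omega_i^2(e^x-1)\le\omega_i^2\,\delta r/n .$$
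The variables $\zeta_i$ and $\zeta_{i'}$ are independent unless $N_i\cap N_{i'}\neq\emptyset$. Hence
$$\mathbb E\Big(\frac1n\sum_i\zeta_i\Big)^2\le\frac{\delta r}{n^3}\sum_j\Big(\sum_{i:\,j\in N_i}\omega_i\Big)^2\le\frac{\lambda^2\delta r}{n^2}.$$
Adding the three bounds proves the inequality for the standard deviation.

*The tail bound.* Under the same representation, $\tilde H_t$ is a function of the $n$ independent pairs $(A_j,\mathbb 1\{j\in V\})$. Changing one pair changes it by at most $2\sqrt e\,\lambda/n$. The bounded differences inequality gives
$$\mathbb Ee^{\vartheta(\tilde H_t-\tau)}\le\exp\{e\lambda^2\vartheta^2/(2n)\}\qquad\text{for all }\vartheta\in\mathbb R .$$
By Jensen's inequality, the time average $\hat\tau^{\rm thin}$ satisfies the same bound. Markov's inequality with $\vartheta=\pm nu/(e\lambda^2)$ completes the proof. ∎
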